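\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[margin=25mm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\IR}{\mathbb{R}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\PB}{\mathcal{P}^{\mathrm{B}}}
\newcommand{\rS}{\rho_{\mathrm{S}}}
\newcommand{\deq}{\overset{\mathrm{d}}{=}}
\newcommand{\lcx}{\le_{\mathrm{cx}}}

\title{Correlation representations with prescribed margins and dimension-free compatibility bounds for generalized Gini's gamma}
\author{Claude}
\date{Autonomous unpublished manuscript}

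\begin{document}
\maketitle

\begin{abstract}
Generalized Gini's gamma is known to be a mixture of correlation coefficients, so its matrices lie in the elliptope. Here it is written as a single correlation coefficient of randomly transformed ranks, and the symmetric distributions that the transformed ranks can have are characterized by a convex order condition. It follows that every Gini's gamma matrix is a Spearman's rho matrix. Conversely, the exact amount of shrinkage towards the identity is found that turns all matrices of a transformed rank correlation, or of a generalized Gini's gamma, into matrices of a given generalized Gini's gamma in all dimensions at once. In particular, halving the off-diagonal entries of a Spearman's rho matrix always gives a Gini's gamma matrix, and no factor larger than $1/2$ works in every dimension.
\end{abstract}

\section{Introduction}

A \emph{measure of concordance} $\kappa$ assigns to a pair of continuous random variables a number in $[-1,1]$ that depends only on their copula $C$ and increases with $C$ (see Scarsini, 1984 for the axioms). Evaluating $\kappa$ on all pairs of components of a $d$-dimensional random vector gives its $\kappa$-\emph{matrix}. The matrices arising in this way form the \emph{compatible set} $\cR_d(\kappa)$. This set decides whether a matrix of estimated or elicited coefficients can come from a joint distribution.

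Two reference sets are the \emph{elliptope} $\cP_d$ of all correlation matrices and the \emph{cut polytope} $\PB_d$ of correlation matrices with symmetric Bernoulli margins. The first is the compatible set of Gaussian rank correlation $\zeta$. The second is that of Blomqvist's beta $\beta$ and of Kendall's tau (Hofert \& Koike, 2019; McNeil, Ne\v{s}lehov\'a \& Smith, 2022). For Spearman's rho, $\cR_d(\rS)=\cP_d$ holds exactly when $d\le 9$ (Devroye \& Letac, 2015; Wang, Wang \& Wang, 2019; Wang \& Zhang, 2026). The gap between two such sets can be measured by the shrinkage
\[
c\star R=cR+(1-c)I_d,\qquad c\in[0,1],
\]
which multiplies the off-diagonal entries of $R$ by $c$. Wang \& Zhang (2026) proved that no $c>0$ satisfies $c\star\cP_d\subseteq\cR_d(\rS)$ for all $d$.

The measures $\zeta$, $\beta$ and $\rS$ are $G$-\emph{transformed rank correlations}
\[
\rho_G(C)=\rho(G^{-1}(U),G^{-1}(V)),\qquad (U,V)\sim C,
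\]
where $\rho$ is Pearson's correlation and $G$ is a symmetric distribution. Gini's gamma $\gamma$ is not of this form. Koike \& Hofert (2020) embedded it in a family of \emph{generalized Gini's gammas} $\gamma_\nu$. Their Theorem~3 represents each $\gamma_\nu$ as a mixture of transformed rank correlations with three-point distributions, and their Proposition~5 deduces
\begin{equation}\label{eq:old}
\PB_d\subseteq\cR_d(\gamma_\nu)\subseteq\cP_d .
\end{equation}
Since the margins vary from one component of the mixture to another, this argument does not compare $\cR_d(\gamma)$ with a set such as $\cR_d(\rS)$.

Our first contribution is a representation theorem in which the margins are prescribed. We attach to $\gamma_\nu$ a nonnegative random variable $S_\nu$ with mean one. Let $Y\sim G$ be symmetric with mean zero and variance one. Theorem~\ref{thm:rep} shows that there is a random function $T$, independent of $(U,V)$, with
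\[
T(U)\sim G\qquad\text{and}\qquad\gamma_\nu(C)=\rho(T(U),T(V))\ \text{ for all }C
\]
if and only if $S_\nu$ is smaller than $Y^2$ in convex order. The mixture of Koike \& Hofert (2020) corresponds to one particular $T$. Every $G$ satisfying the condition allows us to replace $\cP_d$ in~\eqref{eq:old} by $\cR_d(\rho_G)$, and for Gini's gamma the uniform distribution does.

Our second contribution is a set of converse results. For $\kappa$ any transformed rank correlation or generalized Gini's gamma, Theorem~\ref{thm:comp} determines all $c$ such that $c\star\cR_d(\kappa)\subseteq\cR_d(\gamma_\nu)$ for every $d$. For $G$ with bounded support, Theorem~\ref{thm:conv} shows that $\cR_d(\gamma_\nu)\subseteq\cR_d(\rho_G)$ holds for every $d$ exactly when $\gamma_\nu$ has a correlation representation with margin $G$ built from independent copies of $(U,V)$. For Gini's gamma we obtain, for every $d$,
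\[
\tfrac12\star\cR_d(\rS)\subseteq\cR_d(\gamma)\subseteq\cR_d(\rS),\qquad
\tfrac34\star\cR_d(\beta_{1/4})\subseteq\cR_d(\gamma)\subseteq\cR_d(\beta_{1/4}).
\]
Here $\beta_{1/4}$ is a generalized Blomqvist's beta, whose compatible set is a polytope. Both constants are the best that do not depend on $d$. The upper bound $\cP_d$ in~\eqref{eq:old} admits no positive constant of this kind, whatever $\nu$ is.

Section~\ref{sec:prelim} introduces $S_\nu$ and collects the facts on convex order that we need. Section~\ref{sec:rep} proves the representation theorem, and Section~\ref{sec:comp} the converse results. Section~\ref{sec:bounds} applies them to compatibility bounds. Section~\ref{sec:concl} lists some remaining questions.

\section{Generalized Gini's gamma and convex order}\label{sec:prelim}

Throughout, $U$ is standard uniform, $(U,V)\sim C$, and the probability space is enlarged whenever further randomness is needed. For $u\in(0,1)$, define the \emph{sign} and the \emph{level} of $u$ by
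\[
s(u)=2\cdot\mathbf 1_{\{u>1/2\}}-1,\qquad t(u)=2\min(u,1-u).
\]
A random variable in $(0,1)$ is standard uniform exactly when its level is standard uniform and its sign is fair and independent of the level.

Let $\cG$ be the set of symmetric distributions with mean zero and variance one; this standardization does not affect $\rho_G$. For $G\in\cG$ we write $Y\sim G$ and $g(t)=G^{-1}(1-t/2)$, $t\in(0,1)$. The function $g$ is nonnegative and non-increasing, $g(U)\deq|Y|$, and
\begin{equation}\label{eq:rho}
\rho_G(C)=\E\bigl[s(U)s(V)\,g(t(U))\,g(t(V))\bigr].
\end{equation}

\begin{definition}[Generalized Gini's gamma]
For $p\in(0,\frac12]$, let $h_p(u)=s(u)\mathbf 1_{\{t(u)\le 2p\}}$. \emph{Generalized Blomqvist's beta} and, for a Borel probability measure $\nu$ on $(0,\frac12]$, \emph{generalized Gini's gamma} are
\[
\beta_p(C)=\frac{\E[h_p(U)h_p(V)]}{2p},\qquad \gamma_\nu(C)=\int\beta_p(C)\,\rd\nu(p).
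\]
\end{definition}

By Theorem~3 of Koike \& Hofert (2020), this covers every measure of concordance of degree one whose generating measure is carried by the two diagonals of the unit square. From now on, $\nu$ and $\nu'$ denote arbitrary Borel probability measures on $(0,\frac12]$.

\begin{definition}[Profile]
The \emph{profile} of $\gamma_\nu$ and its integral are
\[
k_\nu(t)=\int\frac{\mathbf 1_{\{t\le 2p\}}}{2p}\,\rd\nu(p),\qquad
L_\nu(q)=\int_0^q k_\nu(t)\,\rd t=\int\frac{\min(q,2p)}{2p}\,\rd\nu(p),
\]
for $t\in(0,1]$ and $q\in[0,1]$. We put $S_\nu=k_\nu(U)$.
\end{definition}

The profile is non-increasing and left-continuous, and it determines $\nu$. The function $L_\nu$ is continuous, non-decreasing and concave, with $L_\nu(0)=0$ and $L_\nu(1)=\E[S_\nu]=1$. Fubini's theorem gives
\begin{equation}\label{eq:gamma}
\gamma_\nu(C)=\E\bigl[s(U)s(V)\min\{k_\nu(t(U)),k_\nu(t(V))\}\bigr].
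\end{equation}

\begin{example}[Examples of profiles]
Gini's gamma has $\rd\nu(p)=8p\,\rd p$. Hence $k_\nu(t)=2(1-t)$ and $L_\nu(q)=q(2-q)$. For $\beta_p$, the measure $\nu$ is the point mass at $p$ and $L_\nu(q)=\min\{1,q/(2p)\}$. Blomqvist's beta $\beta=\beta_{1/2}$ has $L_\nu(q)=q$.
\end{example}

For Gini's gamma, Formula~\eqref{eq:gamma} and the bivariate case of the next lemma appear in Lemma~3.1 of Ansari, Rockel \& Steinma{\ss}l (2026).

\begin{lemma}[Signs and magnitudes]\label{lem:sm}
A matrix with unit diagonal belongs to $\cR_d(\gamma_\nu)$ if and only if its off-diagonal entries are $\E[\varepsilon_i\varepsilon_j\min(S_i,S_j)]$ for some random variables $\varepsilon_i\in\{-1,1\}$ and $S_i\deq S_\nu$, $i=1,\dots,d$, with an arbitrary joint distribution.
\end{lemma}

\begin{proof}
Necessity is~\eqref{eq:gamma}. Conversely, draw $t_i$ from the conditional distribution of $U$ given $k_\nu(U)=S_i$. Then $t_i$ is uniform and $k_\nu(t_i)=S_i$. Let $\eta$ be a fair sign independent of everything else, and let $U_i$ have sign $\eta\varepsilon_i$ and level $t_i$. Each $U_i$ is uniform, and~\eqref{eq:gamma} gives the stated entries.
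\end{proof}

By Sklar's theorem, $\cR_d(\rho_G)$ is the set of correlation matrices of random vectors with all margins equal to $G$. The sets $\cR_d(\rho_G)$ and $\cR_d(\gamma_\nu)$ contain $I_d$. They are convex because~\eqref{eq:rho} and~\eqref{eq:gamma} are affine in $C$.

For integrable $S$ and $S'$, the \emph{convex order} $S\lcx S'$ means that $\E[S]=\E[S']$ and $\E(S-x)_+\le\E(S'-x)_+$ for all $x\in\IR$. For nonnegative, non-increasing and integrable $k,k'$ on $(0,1)$, we have the standard equivalence
\begin{equation}\label{eq:icx}
\E(k(U)-x)_+\le\E(k'(U)-x)_+\ \text{ for all }x
\iff\int_0^qk\le\int_0^qk'\ \text{ for all }q.
\end{equation}
It follows from $\E(k(U)-x)_+=\max_q(\int_0^qk-qx)$ and $\int_0^qk=\inf_x\{\E(k(U)-x)_++qx\}$.

A \emph{random function} is a jointly measurable function of its argument and of an auxiliary random element. We use the following monotone version of Strassen's theorem.

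\begin{lemma}[Shaked \& Shanthikumar, 2007, Theorem~3.A.4]\label{lem:str}
If $S\lcx S'$, then $S$ and $S'$ can be coupled so that $\E[S'\mid S]=S$ and the conditional distribution of $S'$ given $S=x$ is stochastically increasing in $x$.
\end{lemma}

Let $\Phi(x)$ be the $\xi$-quantile of this conditional distribution, where one independent uniform variable $\xi$ is used for all $x$. Then $\Phi$ is a random non-decreasing function with $\E[\Phi(x)]=x$, on a set that carries the distribution of $S$. Therefore, for $x,y$ in this set,
\begin{equation}\label{eq:Phi}
\E[\min\{\Phi(x),\Phi(y)\}]=\min(x,y),\qquad\text{and}\qquad\Phi(S)\deq S'.
\end{equation}
If $S'\ge0$, we may take $\Phi\ge0$. We set $\Phi=0$ off this set, which affects nothing below.

\section{Correlation representation with prescribed margins}\label{sec:rep}

\begin{definition}[Random transforms]
A \emph{random transform} is a random function $T:(0,1)\to\IR$ whose auxiliary random element is independent of the variables to which $T$ is applied. Its distribution does not depend on their copula.
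\end{definition}

The same realization of $T$ is applied to all components of a random vector. Random functions were used to define dependence measures by Sz\'ekely \& Rizzo (2009), who apply independent processes to the two variables and average a squared covariance.

The minimum in~\eqref{eq:gamma} is the covariance function of Brownian motion. To control the margins, we need a process with the same covariance and a deterministic absolute value. Sign-switching processes of this type are familiar from the theory of martingales with given margins (see Hirsch, Profeta, Roynette \& Yor, 2011).

\begin{lemma}[A sign-switching process]\label{lem:B}
There is a random function $B:[0,\infty)\to\IR$ with $B(x)^2=x$ and $\E[B(x)B(y)]=\min(x,y)$ for all $x,y\ge0$.
\end{lemma}

\begin{proof}
Take a Poisson process on $\IR$ with intensity $\frac14$, and let $N_x$ count its points between $0$ and $\log x$. Put $B(0)=0$ and $B(x)=(-1)^{N_x}\sqrt x$. For $0<x<y$, the number $N_x+N_y$ has the parity of a Poisson variable with mean $\frac14\log(y/x)$. Hence $\E[B(x)B(y)]=\sqrt{xy}\,\exp\{-\frac12\log(y/x)\}=x$.
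\end{proof}

\begin{theorem}[Correlation representation with prescribed margins]\label{thm:rep}
For a generalized Gini's gamma $\gamma_\nu$ and $Y\sim G\in\cG$, the following are equivalent.
\begin{enumerate}
\item There is a random transform $T$ such that $T(U)\sim G$ and $\gamma_\nu(C)=\rho(T(U),T(V))$ for every bivariate copula $C$.
\item $S_\nu\lcx Y^2$, that is, $L_\nu(q)\le\int_0^qg(t)^2\,\rd t$ for all $q\in[0,1]$.
\end{enumerate}
If they hold, then $\cR_d(\gamma_\nu)\subseteq\cR_d(\rho_G)$ for every $d$.
\end{theorem}

\begin{proof}
Assume Statement~2. Take $\Phi$ as in~\eqref{eq:Phi} for $S=S_\nu$ and $S'=Y^2$, take an independent $B$ from Lemma~\ref{lem:B}, and define
\[
T(u)=s(u)\,B\bigl(\Phi(k_\nu(t(u)))\bigr).
\]
Then $T(U)^2\deq Y^2$. The factor $s(U)$ is a fair sign independent of the other factor, so $T(U)\sim G$. Averaging first over $B$ and then over $\Phi$ gives
\[
\E[T(U)T(V)\mid U,V]=s(U)s(V)\min\{k_\nu(t(U)),k_\nu(t(V))\}.
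\]
Statement~1 follows from~\eqref{eq:gamma}, since $G$ is standardized.

Assume Statement~1. For a Borel set $A\subseteq(0,1]$, let $V=U$ if $t(U)\in A$ and $V=1-U$ otherwise. Then $V$ is uniform. The case $A=\emptyset$ gives $\rho(T(U),T(1-U))=-1$, and thus $T(1-U)=-T(U)$ almost surely. For general $A$, the representation and~\eqref{eq:gamma} therefore give
\[
\E\bigl[T(U)^2\{2\cdot\mathbf 1_A(t(U))-1\}\bigr]=\E\bigl[k_\nu(t(U))\{2\cdot\mathbf 1_A(t(U))-1\}\bigr].
\]
Both $T(U)^2$ and $k_\nu(t(U))$ have mean one. Hence $\E[T(U)^2\mid t(U)]=k_\nu(t(U))$, and Jensen's inequality yields $S_\nu\lcx Y^2$. The second form of Statement~2 is~\eqref{eq:icx}.

Finally, if $U_1,\dots,U_d$ are uniform, their $\gamma_\nu$-matrix is the correlation matrix of $(T(U_1),\dots,T(U_d))$, a vector with margins $G$.
\end{proof}

\begin{remark}[Remarks on Theorem~\ref{thm:rep}]
The correlation mixture of Koike \& Hofert (2020) is the case $T=h_P/\sqrt{2P}$ with $P\sim\nu$. For Gini's gamma this makes $T(U)$ unbounded. Theorem~\ref{thm:rep} shows that for every $\nu$ there is a least possible margin, when squares are compared in convex order. It is the symmetric distribution with $Y^2\deq S_\nu$. For Gini's gamma it has density $|y|/2$ on $[-\sqrt2,\sqrt2]$.
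\end{remark}

\begin{example}[Uniform and beta margins for Gini's gamma]\label{ex:gini}
\leavevmode
\begin{enumerate}
\item For uniform $G$ we have $\int_0^qg^2=1-(1-q)^3\ge q(2-q)$, so Theorem~\ref{thm:rep} applies. An explicit transform is
\[
T(u)=\xi\,s(u)\,B(3|2u-1|),
\]
where $\xi$ is independent of $B$, equals $1$ with probability $\frac12$, and is standard uniform otherwise. Indeed, $\E[\xi^2]=\frac23$ gives the covariance required by~\eqref{eq:gamma}. Moreover, $|T(U)|/\sqrt3$ has $r$th moment $\frac{r+2}{2(r+1)}\cdot\frac2{r+2}=\frac1{r+1}$, so it is standard uniform.
\item For the arcsine distribution, $g(t)=\sqrt2\cos(\pi t/2)$ and $\int_0^qg^2=q+\sin(\pi q)/\pi$. This is at least $q(2-q)$, because $\sin(\pi q)\ge\pi q(1-q)$ on $[0,1]$. More generally, let $G_\alpha\in\cG$ be the standardized $\mathrm{Beta}(\alpha,\alpha)$ distribution, so that $Y^2/(2\alpha+1)\sim\mathrm{Beta}(\frac12,\alpha)$. For $\alpha>\frac12$, this is the distribution of a product of independent $\mathrm{Beta}(\frac12,\frac12)$ and $\mathrm{Beta}(1,\alpha-\frac12)$ variables. Multiplication by an independent factor with mean one increases a variable in convex order. Hence Theorem~\ref{thm:rep} applies to $G_\alpha$ for all $\alpha\ge\frac12$.
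\end{enumerate}
\end{example}

\section{Comparison of compatible sets}\label{sec:comp}

To prove that an inclusion fails in some dimension, we need suitable test matrices. Ours are indexed by words, as in the long-code tests of complexity theory (see Khot, Kindler, Mossel \& O'Donnell, 2007). We combine this with two devices from the study of Spearman's rho. One is that a random vector lies in the range of its covariance matrix (Wang, Wang \& Wang, 2019). The other is to replicate each variable and average the replicates (Wang \& Zhang, 2026, proof of Proposition~4.1).

Let $\kappa$ be a transformed rank correlation or a generalized Gini's gamma. By~\eqref{eq:rho} and~\eqref{eq:gamma},
\[
\kappa(C)=\E[s(U)s(V)K(t(U),t(V))]
\]
for an integrable symmetric kernel $K$. Fix integers $1\le m\le\ell$ and put $n=m\ell$. For $a,a'\in\{1,\dots,m\}$, let $\bar K(a,a')$ be the mean of $K$ over $(\frac{a-1}m,\frac am]\times(\frac{a'-1}m,\frac{a'}m]$. If $\kappa=\gamma_\nu$ and $qm\in\{1,\dots,m\}$, monotonicity of $k_\nu$ gives
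\begin{equation}\label{eq:diag}
\frac1m\sum_{a\le qm}\bar K(a,a)\ge\frac1m\sum_{a\le qm}k_\nu(a/m)\ge L_\nu(q)-L_\nu(1/m).
\end{equation}

A \emph{word} is a sequence $w=(\sigma_j,a_j)_{j=1}^n$ of signs $\sigma_j\in\{-1,1\}$ and letters $a_j\in\{1,\dots,m\}$ in which every letter occurs exactly $\ell$ times. Let $\cW$ be the set of words. In a uniformly chosen word each $a_j$ is uniform, and the signs are fair, mutually independent and independent of the letters. Define
\[
Q(w,w')=\frac1n\sum_{j=1}^n\sigma_j\sigma_j'\,\bar K(a_j,a_j'),\qquad w,w'\in\cW.
\]

\begin{lemma}[Test matrices]\label{lem:test}
Let $R^{(N)}$ be the matrix indexed by $\cW\times\{1,\dots,N\}$ with unit diagonal and with entry $Q(w,w')$ at each off-diagonal position $((w,i),(w',i'))$. Then $R^{(N)}$ is a $\kappa$-matrix for every $N$.
\end{lemma}

\begin{proof}
Take a uniform index $J\in\{1,\dots,n\}$, a fair sign $\eta$ and standard uniform variables $\xi_{w,i}$, all independent. For $w=(\sigma_j,a_j)_j$, let $U_{w,i}$ have sign $\eta\sigma_J$ and level $(a_J-1+\xi_{w,i})/m$. All letters occur equally often in $w$, so $U_{w,i}$ is uniform. Given $J$, the levels of two distinct variables are independent and uniform on their cells. Hence their value of $\kappa$ is $Q(w,w')$.
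\end{proof}

Norms of functions on a finite set are taken with respect to the uniform probability measure. For such a function $f$ and $q\in(0,1]$, put
\[
\Psi_q(f)=\|f\|_\infty\min\{q\|f\|_\infty,\|f\|_1\}.
\]
For $F\in\IR^{\cW}$, let $f_j(a)$ denote the mean of $\sigma_jF(w)$ over the words with $a_j=a$.

\begin{lemma}[Decomposition]\label{lem:dec}
Let $\Theta$ be a finite measure on $\IR^{\cW}$ such that $\int F(w)F(w')\,\rd\Theta(F)=cQ(w,w')$ for all $w,w'$. Then
\begin{equation}\label{eq:cov}
\int\sum_{j=1}^nf_j(a)f_j(a')\,\rd\Theta(F)=c\bar K(a,a').
\end{equation}
Moreover, $\Theta$-almost every $F$ has the following properties.
\begin{enumerate}
\item $F(w)=\sum_j\sigma_jf_j(a_j)$ for all $w\in\cW$.
\item $\sum_{j\in J}\|f_j\|_\infty\le\|F\|_\infty$ for every set $J$ of at most $\ell$ indices.
\item $\sum_j\Psi_q(f_j)\le(1+\sqrt{3m/\ell})\,\Psi_q(F)$ for all $q\in(0,1]$.
\end{enumerate}
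\end{lemma}

\begin{proof}
Average $\sigma_j\sigma_j'Q(w,w')$ over all $w$ with $a_j=a$ and all $w'$ with $a_j'=a'$. Only the $j$th term of $Q$ survives, and the result is $\bar K(a,a')/n$. Summing over $j$ proves~\eqref{eq:cov}.

Let $\mathcal V$ be the space of functions $w\mapsto\sum_j\sigma_j\phi_j(a_j)$. All columns of $Q$ lie in $\mathcal V$. For $v\perp\mathcal V$ we thus have $\int(v^\top F)^2\,\rd\Theta=c\,v^\top Qv=0$. Hence almost every $F$ lies in $\mathcal V$, and averaging over the signs shows that $\phi_j=f_j$. This is Property~1.

If $|J|\le\ell$, any choice of letters at the positions in $J$ can be completed to a word. Choose $a_j$ to maximize $|f_j|$ for $j\in J$, and choose all $n$ signs so that every term in Property~1 is nonnegative. This gives Property~2.

For Property~3, let $J$ consist of $\ell$ indices with the largest values of $\|f_j\|_\infty$. The definition of $f_j$ gives $\|f_j\|_\infty\le\|F\|_\infty$ and $\|f_j\|_1\le\|F\|_1$. With Property~2, we get
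\[
\sum_{j\in J}\Psi_q(f_j)\le\sum_{j\in J}\|f_j\|_\infty\min\{q\|F\|_\infty,\|F\|_1\}\le\Psi_q(F).
\]
For $j\notin J$, Property~2 gives $\|f_j\|_\infty\le\|F\|_\infty/\ell$, so $\sum_{j\notin J}\|f_j\|_\infty\le m\|F\|_\infty$. The Cauchy--Schwarz and Khintchine inequalities give $\sum_j|x_j|\le\sqrt{3n}\,\E|\sum_j\sigma_jx_j|$ for $x\in\IR^n$ and independent fair signs. Taking $x_j=f_j(a_j)$ and averaging over the letters yields $\sum_j\|f_j\|_1\le\sqrt{3n}\|F\|_1$. Since $m\le\sqrt n$, it follows that
\[
\sum_{j\notin J}\Psi_q(f_j)\le\frac{\|F\|_\infty}{\ell}\min\{qm\|F\|_\infty,\sqrt{3n}\|F\|_1\}\le\sqrt{3m/\ell}\;\Psi_q(F).\qedhere
\]
\end{proof}

\begin{theorem}[Exact dimension-free shrinkage]\label{thm:comp}
Let $c\in[0,1]$.
\begin{enumerate}
\item The inclusion $c\star\cR_d(\gamma_{\nu'})\subseteq\cR_d(\gamma_\nu)$ holds for every $d$ if and only if $cL_{\nu'}(q)\le L_\nu(q)$ for all $q\in[0,1]$.
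\item Let $Y\sim G\in\cG$ and $b=\operatorname{ess\,sup}|Y|$. If $b<\infty$, then $c\star\cR_d(\rho_G)\subseteq\cR_d(\gamma_\nu)$ holds for every $d$ if and only if
\[
c\le\frac{L_\nu(\theta)}{\theta b^2},\qquad\text{where }\theta=\frac{\E|Y|}{b}.
\]
If $b=\infty$, it holds for every $d$ if and only if $c=0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Sufficiency in Part~1.} Write the off-diagonal entries of $R\in\cR_d(\gamma_{\nu'})$ as $\E[\varepsilon_i\varepsilon_j\min(S_i,S_j)]$ with $S_i\deq S_{\nu'}$. Choose $x_0\in[0,1]$ such that $S_i^*=\max(cS_i,x_0)$ has mean one. For $x\ge x_0$, the assumption and~\eqref{eq:icx} give
\[
\E(S_i^*-x)_+=\E(cS_i-x)_+\le\E(S_\nu-x)_+.
\]
For $x<x_0$ we have $\E(S_i^*-x)_+=1-x\le\E(S_\nu-x)_+$. Thus $S_i^*\lcx S_\nu$.

Take $\Phi$ as in~\eqref{eq:Phi} for this pair of distributions and a standard uniform $W$, independent of each other and of all $\varepsilon_i,S_i$. Let $\eta_i=1$ if $cS_i\ge x_0W$, and otherwise let $\eta_i$ be a new independent fair sign. Fix $i\ne j$, condition on all the original signs and magnitudes, and put $x=c\min(S_i,S_j)$. Then $\eta_i\eta_j$ and $\min\{\Phi(S_i^*),\Phi(S_j^*)\}$ are independent, with means $\Prob(x_0W\le x)$ and $\max(x,x_0)$. The product of these means is $x$. Lemma~\ref{lem:sm}, applied to the signs $\varepsilon_i\eta_i$ and the magnitudes $\Phi(S_i^*)\deq S_\nu$, gives $c\star R\in\cR_d(\gamma_\nu)$.

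\emph{Sufficiency in Part~2.} The case $c=0$ is trivial, so let $b<\infty$. Let $(Y_1,\dots,Y_d)$ have margins $G$, and take further independent standard uniform variables $W,\xi_1,\dots,\xi_d$. If $b\xi_i\le|Y_i|$, let $\varepsilon_i$ be the sign of $Y_i$ and put $t_i=\theta W$. Otherwise, let $\varepsilon_i$ be a new independent fair sign and put $t_i=\theta+(1-\theta)W$. The first case has probability $\theta$ and is independent of $W$, so $t_i$ is uniform. For $i\ne j$, only the event that both indices are in the first case contributes to the following expectation:
\[
\E[\varepsilon_i\varepsilon_j\min\{k_\nu(t_i),k_\nu(t_j)\}]=\frac{\E[Y_iY_j]}{b^2}\,\E[k_\nu(\theta W)]=\frac{L_\nu(\theta)}{\theta b^2}\,\E[Y_iY_j].
\]
Lemma~\ref{lem:sm} proves the inclusion for $c=L_\nu(\theta)/(\theta b^2)$. Smaller $c$ are covered by convexity.

\emph{A necessary inequality.} Let $\kappa$ be $\gamma_{\nu'}$ or $\rho_G$, and suppose that $c\star\cR_d(\kappa)\subseteq\cR_d(\gamma_\nu)$ for every $d$. Fix $m\le\ell$. By Lemma~\ref{lem:test}, $c\star R^{(N)}$ is the $\gamma_\nu$-matrix of some uniform variables $U_{w,i}$. Put
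\[
F_p(w)=\frac1N\sum_{i=1}^Nh_p(U_{w,i}).
\]
Then $\|F_p\|_\infty\le1$ and $\E\|F_p\|_2^2\le\E\|F_p\|_1\le2p$. In particular, $\E[\Psi_q(F_p)]\le\min(q,2p)$. Define a measure $\Theta_N$ on the compact sphere $\{F\in\IR^{\cW}:\|F\|_2=1\}$ by
\[
\int\varphi\,\rd\Theta_N=\int\E\Bigl[\|F_p\|_2^2\,\varphi\bigl(F_p/\|F_p\|_2\bigr)\Bigr]\frac{\rd\nu(p)}{2p},
\]
where the expression in brackets is zero if $F_p=0$. Its mass is at most one. If $\varphi$ is homogeneous of degree two, the expression in brackets equals $\varphi(F_p)$. Hence $\int\Psi_q\,\rd\Theta_N\le L_\nu(q)$. Likewise, $\int F(w)F(w')\,\rd\Theta_N$ is the mean entry of the $(w,w')$-block of $c\star R^{(N)}$, which tends to $cQ(w,w')$ as $N\to\infty$. A weak subsequential limit $\Theta$ of $\Theta_N$ therefore satisfies the assumption of Lemma~\ref{lem:dec}, and Property~3 gives
\begin{equation}\label{eq:key}
\int\sum_j\Psi_q(f_j)\,\rd\Theta\le\bigl(1+\sqrt{3m/\ell}\bigr)L_\nu(q),\qquad q\in(0,1].
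\end{equation}

\emph{Necessity in Part~1.} Let $q\in(0,1]$ be rational and take $m$ such that $qm$ is an integer. Every $f$ satisfies $m^{-1}\sum_{a\le qm}f(a)^2\le\Psi_q(f)$. By~\eqref{eq:diag} for $\nu'$, together with~\eqref{eq:cov} and~\eqref{eq:key},
\[
c\{L_{\nu'}(q)-L_{\nu'}(1/m)\}\le\bigl(1+\sqrt{3m/\ell}\bigr)L_\nu(q).
\]
Let $\ell\to\infty$ and then $m\to\infty$. This proves the condition for rational $q$, and continuity extends it to all $q$.

\emph{Necessity in Part~2.} Here $\bar K=\bar g\bar g^\top$, where $\bar g(a)$ is the mean of $g$ over the $a$th cell. For $v\perp\bar g$, Equation~\eqref{eq:cov} gives $\int\sum_j(v^\top f_j)^2\,\rd\Theta=0$. Hence $f_j=z_j\bar g$ almost everywhere, with scalars $z_j=z_j(F)$ satisfying $\int\sum_jz_j^2\,\rd\Theta=c$. The left-hand side of~\eqref{eq:key} is then $c\Psi_q(\bar g)$, and $\ell\to\infty$ gives $c\Psi_q(\bar g)\le L_\nu(q)$. We have $\|\bar g\|_1=\E|Y|$, and $\|\bar g\|_\infty\to b$ as $m\to\infty$. If $b<\infty$, the choice $q=\theta$ yields $c\,\theta b^2\le L_\nu(\theta)$. If $b=\infty$, the choice $q=1$ yields $c=0$.
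\end{proof}

The same test matrices show that, for bounded margins, an upper bound valid in all dimensions always comes from a correlation representation. The representation may have to use a sample from $C$ instead of one observation.

\begin{theorem}[From compatibility bounds to representations]\label{thm:conv}
Let $G\in\cG$ have bounded support. The following are equivalent.
\begin{enumerate}
\item $\cR_d(\gamma_\nu)\subseteq\cR_d(\rho_G)$ for every $d$.
\item There is a sequence $(T_j)_{j\ge1}$ of possibly dependent random transforms with the following property. For every $C$ and independent pairs $(U_j,V_j)\sim C$, independent of $(T_j)$, the series $X=\sum_jT_j(U_j)$ and $X'=\sum_jT_j(V_j)$ converge in $L^2$, have distribution $G$, and satisfy $\gamma_\nu(C)=\rho(X,X')$.
\item There is a sequence $(g_j)_{j\ge1}$ of possibly dependent, nonnegative, non-increasing random functions on $(0,1)$ such that
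\[
L_\nu(q)\le\sum_j\int_0^q\E[g_j(t)^2]\,\rd t,\quad q\in[0,1],
\]
with equality at $q=1$, and such that $\sum_js(U_j)g_j(t(U_j))\sim G$ for independent uniform $U_j$ that are independent of $(g_j)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Statement~2 implies Statement~1: apply the transforms componentwise to independent copies of a $d$-dimensional vector and add the results.

Assume Statement~3. The function $k(t)=\sum_j\E[g_j(t)^2]$ is non-increasing, and $S_\nu\lcx k(U)$ by~\eqref{eq:icx}. Take $\Phi$ as in~\eqref{eq:Phi} for this pair. Let $\psi$ be an independent random function such that $\psi(y)$ has the conditional distribution of $U$ given $k(U)=y$, and put $\lambda(u)=\psi(\Phi(k_\nu(t(u))))$. Then $\lambda(U)$ is uniform and independent of $s(U)$, and $k(\lambda(U))=\Phi(k_\nu(t(U)))$ almost surely. Take copies $\lambda_j$ of $\lambda$ and $B_j$ of $B$, mutually independent and independent of $(g_j)$, and define
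\[
T_j(u)=s(u)\,B_j\bigl(g_j(\lambda_j(u))^2\bigr).
\]
Given $(g_j)$, the pairs $(T_j(U_j),T_j(V_j))$ are independent, and each of their components is distributed as $s(U)g_j(t(U))$. Hence both series converge in $L^2$ and have distribution $G$, and terms with different indices are orthogonal. Lemma~\ref{lem:B} and monotonicity of the $g_j$ give
\begin{align*}
\E[XX']&=\sum_j\E\bigl[s(U)s(V)\,g_j(\max\{\lambda(U),\lambda(V)\})^2\bigr]\\
&=\E\bigl[s(U)s(V)\min\{k(\lambda(U)),k(\lambda(V))\}\bigr],
\end{align*}
where $\lambda$, $(g_j)$ and $(U,V)$ are independent. By~\eqref{eq:Phi} and~\eqref{eq:gamma}, this equals $\gamma_\nu(C)$. Thus Statement~2 holds.

Assume Statement~1, and let $b=\operatorname{ess\,sup}|Y|$. Use the test matrices for $\kappa=\gamma_\nu$ with $\ell=m^2$, so that $n=m^3$. Then $R^{(N)}$ is the correlation matrix of some variables $Y_{w,i}\sim G$. For $F_N(w)=N^{-1}\sum_iY_{w,i}$, Inequality~\eqref{eq:diag} with $q=1$ gives
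\[
\E(F_N(w)-Y_{w,1})^2=(1-1/N)\{1-Q(w,w)\}\le L_\nu(1/m).
\]
All these variables are bounded by $b$. A joint weak subsequential limit as $N\to\infty$ yields a random $F\in[-b,b]^{\cW}$ and variables $Y_w\sim G$ with
\begin{equation}\label{eq:close}
\E[F(w)F(w')]=Q(w,w'),\qquad\E(F(w)-Y_w)^2\le L_\nu(1/m).
\end{equation}
Apply Lemma~\ref{lem:dec} to the distribution of $F$ with $c=1$. List the indices as $j_1,\dots,j_n$ in decreasing order of $\|f_j\|_\infty$, breaking ties by index. Property~2 gives $\|f_{j_r}\|_\infty\le b/\min(r,\ell)$, and therefore
\begin{equation}\label{eq:tail}
\sum_{r>m}\|f_{j_r}\|_\infty^2\le\frac{b^2}m+\frac{nb^2}{\ell^2}=\frac{2b^2}m.
\end{equation}
For $r\le m$, let $g_r^{(m)}$ be the non-increasing step function on $(0,1)$ with the same distribution as $|f_{j_r}|$. Put $g_r^{(m)}=0$ for $r>m$. Rearranging in decreasing order can only increase integrals over $(0,q)$. So when $qm\in\{1,\dots,m\}$, Equations~\eqref{eq:diag}, \eqref{eq:cov} and~\eqref{eq:tail} give
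\begin{equation}\label{eq:approx}
\sum_r\int_0^q\E[g_r^{(m)}(t)^2]\,\rd t\ge L_\nu(q)-L_\nu(1/m)-\frac{2b^2}m.
\end{equation}

Now choose the word $w$ uniformly and independently. By~\eqref{eq:close}, the distribution of $F(w)$ tends to $G$ as $m\to\infty$. By~\eqref{eq:tail}, the mean squared difference between $F(w)$ and $\sum_{r\le m}\sigma_{j_r}f_{j_r}(a_{j_r})$ is at most $2b^2/m$. Given $F$, the letters $a_{j_1},\dots,a_{j_m}$ are $m$ draws without replacement from $n$ items. Their total variation distance from independent draws is at most $m^2/n=1/m$. Hence the distribution of $\sum_rs(U_r)g_r^{(m)}(t(U_r))$ also tends to $G$.

Let $\mathcal K$ be the set of sequences $(g_r)$ of non-increasing functions with $0\le g_r\le b/r$, identified almost everywhere. By Helly's selection theorem and dominated convergence, $\mathcal K$ is compact for the norm $(\sum_r\int_0^1g_r^2)^{1/2}$. The map $(g_r)\mapsto\sum_rs(U_r)g_r(t(U_r))$ is an isometry from $\mathcal K$ into $L^2$, and $(g_r)\mapsto\sum_r\int_0^qg_r^2$ is bounded and continuous. Let $m$ run through the factorials, and take a weak subsequential limit of the random elements $(g_r^{(m)})_r$ of $\mathcal K$. For the limit, the series has distribution $G$, and~\eqref{eq:approx} gives the required inequality for rational $q$, hence for all $q$. Equality holds at $q=1$ because $G$ has variance one. Taking right-continuous versions of the limit functions gives Statement~3.
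\end{proof}

\begin{example}[One observation is not always enough]
Let $\gamma_\nu=\beta_{1/3}$ and let $G$ be uniform. The condition of Theorem~\ref{thm:rep} fails at $q=\frac23$, where $L_\nu(q)=1$. However, by the ternary expansion of a uniform variable, $T_j=2\sqrt3\cdot3^{-j}h_{1/3}$ satisfies Statement~2 of Theorem~\ref{thm:conv}. This is the construction in Proposition~5.1 of Wang \& Zhang (2026).
\end{example}

\section{Compatibility bounds for Gini's gamma}\label{sec:bounds}

We first record what Theorem~\ref{thm:comp} says about the whole family and about the bounds~\eqref{eq:old}.

\begin{proposition}[Order of the compatible sets]\label{prop:order}
\leavevmode
\begin{enumerate}
\item $\cR_d(\gamma_{\nu'})\subseteq\cR_d(\gamma_\nu)$ for every $d$ if and only if $S_{\nu'}\lcx S_\nu$. The two sets are equal for every $d$ if and only if $\nu'=\nu$. In particular, $\cR_d(\gamma_\nu)=\PB_d$ for every $d$ only if $\gamma_\nu=\beta$.
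\item There are no $\nu$ and $c>0$ such that $c\star\cP_d\subseteq\cR_d(\gamma_\nu)$ for every $d$.
\end{enumerate}
\end{proposition}

\begin{proof}
Part~1 follows from Part~1 of Theorem~\ref{thm:comp} with $c=1$, from~\eqref{eq:icx}, and from the fact that $L_\nu$ determines $\nu$. For Part~2, apply Part~2 of Theorem~\ref{thm:comp} to the normal distribution.
\end{proof}

When the profile is bounded, the elliptope can be replaced by a polytope that is accurate up to a constant factor. Note that $\cR_d(\beta_p)$ is a polytope, being a linear image of the set of distributions on $\{-1,0,1\}^d$ with fixed margins.

\begin{proposition}[Best two-sided bound by a transformed rank correlation]\label{prop:best}
Suppose that $\int p^{-1}\,\rd\nu(p)<\infty$, and let $p_\nu=(\int p^{-1}\,\rd\nu(p))^{-1}$ be the harmonic mean of $\nu$.
\begin{enumerate}
\item $c\star\cR_d(\gamma_\nu)\subseteq\PB_d$ for every $d$ if and only if $c\le2p_\nu$.
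\item $L_\nu(2p_\nu)\star\cR_d(\beta_{p_\nu})\subseteq\cR_d(\gamma_\nu)\subseteq\cR_d(\beta_{p_\nu})$ for every $d$.
\item Let $G\in\cG$ satisfy $\cR_d(\gamma_\nu)\subseteq\cR_d(\rho_G)$ for every $d$. Then $\operatorname{ess\,sup}Y^2\ge1/(2p_\nu)$. If also $c\star\cR_d(\rho_G)\subseteq\cR_d(\gamma_\nu)$ for every $d$, then $c\le L_\nu(2p_\nu)$.
\end{enumerate}
\end{proposition}

\begin{proof}
The ratio $L_\nu(q)/q$ is non-increasing and tends to $1/(2p_\nu)$ as $q\downarrow0$. Thus $cL_\nu(q)\le q$ for all $q$ exactly when $c\le2p_\nu$. Since $L_\nu$ is also non-decreasing and at most one,
\[
L_\nu(2p_\nu)\min\Bigl\{1,\frac q{2p_\nu}\Bigr\}\le L_\nu(q)\le\min\Bigl\{1,\frac q{2p_\nu}\Bigr\}.
\]
Parts~1 and~2 now follow from Part~1 of Theorem~\ref{thm:comp}.

For Part~3, use $b$ and $\theta$ from Theorem~\ref{thm:comp}. If $b=\infty$, then $c=0$ and both claims hold. Otherwise, Part~2 of that theorem gives $b^{-2}\star\cR_d(\rho_G)\subseteq\PB_d$. Hence $b^{-2}\star\cR_d(\gamma_\nu)\subseteq\PB_d$ for every $d$, and $b^{-2}\le2p_\nu$ by Part~1. Finally, $1=\E[Y^2]\le b\,\E|Y|$ gives $\theta\ge b^{-2}$, so
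\[
c\le b^{-2}L_\nu(\theta)/\theta\le L_\nu(b^{-2})\le L_\nu(2p_\nu).\qedhere
\]
\end{proof}

\begin{proposition}[Compatibility bounds for $\gamma$]\label{prop:gini}
For every $d$, Gini's gamma satisfies
\begin{align*}
\tfrac12\star\cR_d(\rS)&\subseteq\cR_d(\gamma)\subseteq\cR_d(\rS),\\
\tfrac34\star\cR_d(\beta_{1/4})&\subseteq\cR_d(\gamma)\subseteq\cR_d(\beta_{1/4}),\\
\tfrac12\star\cR_d(\gamma)&\subseteq\PB_d.
\end{align*}
None of the three constants can be replaced by a larger one that is independent of $d$. Moreover, for the standardized $\mathrm{Beta}(\alpha,\alpha)$ distribution $G_\alpha$, the inclusion $\cR_d(\gamma)\subseteq\cR_d(\rho_{G_\alpha})$ holds for every $d$ if and only if $\alpha\ge\frac12$.
\end{proposition}

\begin{proof}
The upper bound in the first line follows from Example~\ref{ex:gini}. The uniform distribution has $b^2=3$ and $\theta=\frac12$, and $L_\nu(\frac12)=\frac34$. Part~2 of Theorem~\ref{thm:comp} therefore gives the exact constant $\frac12$. The other two lines and their optimality follow from Proposition~\ref{prop:best} with $p_\nu=\frac14$. For $G_\alpha$, sufficiency was shown in Example~\ref{ex:gini}. Necessity follows from Part~3 of Proposition~\ref{prop:best}, since $\operatorname{ess\,sup}Y^2=2\alpha+1$ must be at least $2$.
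\end{proof}

These bounds improve both sides of~\eqref{eq:old} for Gini's gamma. The polytope $\cR_d(\beta_{1/4})$ is strictly smaller than $\cP_d$ for every $d\ge3$, because $\cP_d$ is then not a polytope. The arcsine bound $\cR_d(\rho_{G_{1/2}})$ is strictly smaller than $\cP_d$ for $d\ge6$ (Phillips, 2026), and $\cR_d(\rS)$ is for $d\ge10$. On the other side, Theorem~\ref{thm:comp} shows that the best constant for shrinking $\cR_d(\rS)$ into $\PB_d$ in all dimensions is $\frac13$. Thus the convex hull of $\PB_d$ and $\frac12\star\cR_d(\rS)$ is a lower bound for $\cR_d(\gamma)$ that is strictly larger than $\PB_d$ for all large $d$.

Koike \& Hofert (2020) asked whether every measure of concordance of degree one has a correlation representation that helps to bound its compatible set. The last example shows that the answer is negative for mixtures of correlations $\rho(f(U),f(V))$ and for the representations in Theorems~\ref{thm:rep} and~\ref{thm:conv}, all of which force $\cR_d(\kappa)\subseteq\cP_d$.

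\begin{example}[A measure of degree one without compatibility constraints in a given dimension]
Let $d\ge3$, $0<p\le1/(2d)$ and
\[
\kappa(C)=\frac1{4p}\,\E[h_p(U)s(V)+s(U)h_p(V)].
\]
By Hoeffding's identity, $\kappa(C)$ is $1/(2p)$ times the sum of $C(u,v)-uv$ over the points $(p,\frac12)$, $(1-p,\frac12)$, $(\frac12,p)$ and $(\frac12,1-p)$. This set is invariant under the symmetries of the square, and $\kappa=1$ when $U=V$. So $\kappa$ is a measure of concordance of degree one.

Let $(e_{ij})$ be any symmetric matrix with entries $\pm1$ and unit diagonal. Take a standard uniform $W$ and an independent fair sign $\eta$, and give $U_i$ the level $t_i=W+i/d$ modulo one. At most one $i$ has $t_i<2p$. If there is such an $i$, give each $U_j$ the sign $\eta e_{ij}$; otherwise give all variables the sign $\eta$. The $U_i$ are uniform and $\E[h_p(U_i)s(U_j)]=2p\,e_{ij}$, so their $\kappa$-matrix is $(e_{ij})$. By convexity, $\cR_d(\kappa)$ contains every symmetric matrix with unit diagonal and entries in $[-1,1]$. In particular, $\cR_d(\kappa)\not\subseteq\cP_d$.
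\end{example}

\section{Conclusion}\label{sec:concl}

We determined the symmetric margins with which a generalized Gini's gamma can be written as one correlation coefficient of randomly transformed ranks. This refines its correlation mixture representation and places all Gini's gamma matrices among the Spearman's rho matrices.

We then found the exact dimension-free constants for shrinking the matrices of a transformed rank correlation or of a generalized Gini's gamma into $\cR_d(\gamma_\nu)$. For bounded $G$, we also showed that the upper bound $\cR_d(\rho_G)$ holds in all dimensions exactly when there is a correlation representation based on a sample.

Two questions are left open. Our constants are optimal over all dimensions together, and we do not determine the best ones for a fixed $d$. Also, the compactness argument in Theorem~\ref{thm:conv} uses the bounded support of $G$, and it would be interesting to know what replaces Statement~3 for unbounded margins.

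\section*{References}
\begingroup
\small
\setlength{\parindent}{0pt}
\setlength{\parskip}{3pt}

Ansari, J., Rockel, M. \& Steinma{\ss}l, S. (2026). The exact region determined by Spearman's rho and Gini's gamma. arXiv:2609.19890.

Devroye, L. \& Letac, G. (2015). Copulas with prescribed correlation matrix. In \emph{S\'eminaire de Probabilit\'es XLVII}, Lecture Notes in Mathematics 2137, 585--601. Springer.

Hirsch, F., Profeta, C., Roynette, B. \& Yor, M. (2011). \emph{Peacocks and Associated Martingales, with Explicit Constructions}. Springer.

Hofert, M. \& Koike, T. (2019). Compatibility and attainability of matrices of correlation-based measures of concordance. \emph{ASTIN Bulletin}, 49, 885--918.

Khot, S., Kindler, G., Mossel, E. \& O'Donnell, R. (2007). Optimal inapproximability results for MAX-CUT and other 2-variable CSPs? \emph{SIAM Journal on Computing}, 37, 319--357.

Koike, T. \& Hofert, M. (2020). Matrix compatibility and correlation mixture representation of generalized Gini's gamma. arXiv:2011.09053.

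McNeil, A. J., Ne\v{s}lehov\'a, J. G. \& Smith, A. D. (2022). On attainability of Kendall's tau matrices and concordance signatures. \emph{Journal of Multivariate Analysis}, 191, 105033.

Phillips, C. (2026). Two short proofs of incompatibility for correlation matrices. arXiv:2609.14610.

Scarsini, M. (1984). On measures of concordance. \emph{Stochastica}, 8, 201--218.

Shaked, M. \& Shanthikumar, J. G. (2007). \emph{Stochastic Orders}. Springer.

Sz\'ekely, G. J. \& Rizzo, M. L. (2009). Brownian distance covariance. \emph{The Annals of Applied Statistics}, 3, 1236--1265.

Wang, B., Wang, R. \& Wang, Y. (2019). Compatible matrices of Spearman's rank correlation. \emph{Statistics \& Probability Letters}, 151, 67--72.

Wang, R. \& Zhang, Z. (2026). The exact dimensional threshold for Spearman rank-correlation compatibility. arXiv:2609.16278.

\endgroup

\end{document}
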